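\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\Htwo}{\mathcal{H}_2}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\re}{Re}

\title{A short proof of stability and tangential interpolation\\
for fixed points of port-Hamiltonian IRKA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm IRKA-PH of Gugercin, Polyuga, Beattie and van der Schaft reduces
a linear port-Hamiltonian system with positive definite energy matrix by
repeated tangential interpolation. Their theorem states that the converged
model is port-Hamiltonian, passive and asymptotically stable, and that it
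interpolates the original system at the mirror images of its own poles along
its residue directions. Convergence means here, as in their proof, that a fixed
point has been reached. We give a shorter, self-contained proof of this
theorem. The coordinate change, the Sylvester and Lyapunov equations, and the
eigenvector construction of the original stability argument are replaced by one
scalar identity. For asymptotically stable full-order systems, the argument
also covers limits of the pole-residue data that retain the full reduced order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Port-Hamiltonian models record how a physical system stores, exchanges and
dissipates energy, and their form guarantees passivity. A reduced model is most
useful if it keeps this form while reproducing the input/output behavior of the
original system.

Tangential interpolation by projection was developed for general linear systems
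by Gallivan \emph{et al.} \cite{GVV04}; see \cite{BG14} for a survey. The
Iterative Rational Krylov Algorithm (IRKA) of \cite{GAB08} chooses the
interpolation data so as to meet the first-order conditions for
$\Htwo$-optimality. Structure-preserving moment matching for port-Hamiltonian
systems appears in \cite{LWEK09}, among other works.

Gugercin \emph{et al.} \cite{GPBS12} brought these ideas together for
multi-input/multi-output port-Hamiltonian systems. They construct a
port-Hamiltonian tangential interpolant \cite[Section~4.1]{GPBS12} and iterate
the construction to obtain IRKA-PH. Their concluding theorem
\cite[Section~5]{GPBS12} adds that the converged model is asymptotically stable
and satisfies one of the three $\Htwo$-optimality conditions. The method has
since been applied to nonlinear systems \cite{CBG16}, extended to descriptor
systems \cite{BGM19,ML22}, and improved by a change of Hamiltonian \cite{BU22}.

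Most of the work in that theorem goes into asymptotic stability. For strictly
dissipative systems this property survives every Galerkin projection; see, for
example, \cite{Pul17}. When the dissipation matrix is singular it can be lost,
so the fixed-point property has to be used. The proof in \cite{GPBS12} changes
coordinates, assembles a Sylvester equation, projects it to a Lyapunov
equation, and then turns a hypothetical imaginary eigenvalue of the reduced
system into one of the full system. We know of no shorter proof in the
literature.

The purpose of this note is to remove these steps. Interpolation rests on one
vector equation, $(sI-A_r)\xi=B_rb$. At a fixed point, multiplying this same
equation by the transpose of a left eigenvector gives
\[
  -2\,(\re\lambda)\;z^T\xi=\|b\|^2>0,
\]
so the reduced pole $\lambda$ is not on the imaginary axis. This is the new
step. The computation that gives structure preservation and interpolation is
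standard \cite{GVV04,GPBS12,GMMZ22}. We write it out in full, so that the proofs
of Theorems~\ref{thm:interp} and~\ref{thm:main} rely on no cited result.

The note is arranged as follows. Section~\ref{sec:ph} fixes notation, and
Section~\ref{sec:interp} treats a single interpolation step. The main theorem
is proved in Section~\ref{sec:h2}. Section~\ref{sec:examples} contains two small
examples concerning the hypotheses.

\section{Linear port-Hamiltonian systems}\label{sec:ph}

A linear port-Hamiltonian system has the form
\begin{equation}\label{eq:ph}
  \dot x=Ax+Bu,\qquad y=Cx,\qquad\text{with}\quad A=(J-R)Q,\quad C=B^TQ,
\end{equation}
where $J,R,Q\in\IR^{n\times n}$ and $B\in\IR^{n\times m}$ satisfy $J=-J^T$,
$R=R^T\ge0$ and $Q=Q^T>0$. Its transfer function is $G(s)=C(sI-A)^{-1}B$. The
system is \emph{asymptotically stable} if every eigenvalue of $A$ has negative
real part. We write $z^T$ for the transpose and $z^*$ for the conjugate
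transpose, and we take ranges of matrices over $\IC$.

Two familiar facts hold for every system of the form \eqref{eq:ph}. First, it
is passive, since
\[
  \tfrac{d}{dt}\,\tfrac12x^TQx=u^Ty-x^TQRQx\le u^Ty .
\]
Second, its eigenvalues lie in the closed left half-plane. Indeed, multiply
$z^*A=\lambda z^*$, $z\neq0$, on the right by $Q^{-1}z$ and take real parts:
\begin{equation}\label{eq:lhp}
  (\re\lambda)\;z^*Q^{-1}z=-z^*Rz\le0 .
\end{equation}

\section{Interpolatory reduction of port-Hamiltonian systems}\label{sec:interp}

Given $V\in\IR^{n\times r}$ of rank $r$, the reduced model of \cite{GPBS12} is
defined by
\begin{equation}\label{eq:rom}
\begin{gathered}
  Q_r=V^TQV,\qquad W=QVQ_r^{-1},\\
  J_r=W^TJW,\qquad R_r=W^TRW,\qquad B_r=W^TB .
\end{gathered}
\end{equation}
We put $A_r=(J_r-R_r)Q_r$, $C_r=B_r^TQ_r$ and $G_r(s)=C_r(sI-A_r)^{-1}B_r$. For
interpolation points $s_1,\dots,s_r\in\IC$ that are not eigenvalues of $A$, and
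tangent directions $b_1,\dots,b_r\in\IC^m$, let
\begin{equation}\label{eq:v}
  v_i=(s_iI-A)^{-1}Bb_i,\qquad i=1,\dots,r .
\end{equation}

\begin{thm}[{\cite[Section~4.1]{GPBS12}}]\label{thm:interp}
Suppose that $V\in\IR^{n\times r}$ has rank $r$ and that
$v_1,\dots,v_r\in\Range(V)$. Then the model \eqref{eq:rom} is port-Hamiltonian
and passive. Moreover, $G_r(s_i)b_i=G(s_i)b_i$ whenever $s_i$ is not an
eigenvalue of $A_r$.
\end{thm}

\begin{proof}
By \eqref{eq:rom}, $J_r$ is skew-symmetric, $R_r\ge0$ and $Q_r>0$. So the model
is port-Hamiltonian, and hence passive. Since $WQ_r=QV$, we have
\[
  W^TV=I,\qquad A_r=W^TAV,\qquad C_r=CV .
\]
Write $v_i=V\xi_i$ and multiply $(s_iI-A)V\xi_i=Bb_i$ by $W^T$:
\begin{equation}\label{eq:key}
  (s_iI-A_r)\,\xi_i=B_rb_i .
\end{equation}
If $s_iI-A_r$ is invertible, then $G_r(s_i)b_i=C_r\xi_i=Cv_i=G(s_i)b_i$.
\end{proof}

\begin{rem}
The condition that $s_i$ not be an eigenvalue of $A_r$ is present in
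\cite{GPBS12} as well, through the general interpolation theorem on which the
proof there is based. By \eqref{eq:lhp} it is automatic when $\re s_i>0$.
Example~\ref{ex:proviso} shows that it cannot be omitted in general. Equation
\eqref{eq:key}, however, holds without it.
\end{rem}

\section{$\Htwo$-based reduction of port-Hamiltonian systems}\label{sec:h2}

The algorithm of \cite{GPBS12} reads its next interpolation data from the poles
and residues of the current reduced model.

\begin{alg}[IRKA-PH]\label{alg:irka}
Start with points $s_i$ and directions $b_i$, $i=1,\dots,r$, closed under
conjugation, and repeat the following steps.
\begin{enumerate}
\item Compute the vectors \eqref{eq:v} and a real matrix
$V=[v_1,\dots,v_r]M$, with $M\in\IC^{r\times r}$ nonsingular. Form the model
\eqref{eq:rom}.
\item Compute the eigenvalues $\lambda_1,\dots,\lambda_r$ of $A_r$ and a basis
of left eigenvectors, $z_i^*A_r=\lambda_iz_i^*$.
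\item Update $s_i\leftarrow-\lambda_i$ and $b_i^T\leftarrow z_i^*B_r$.
\end{enumerate}
\end{alg}

Step~1 is defined only if no $s_i$ is an eigenvalue of $A$ and the $v_i$ are
linearly independent; without independence, $Q_r$ is singular. If
$x_1,\dots,x_r$ are the right eigenvectors with $z_i^*x_j=\delta_{ij}$, and
$c_i=C_rx_i$, then the updated directions are those of the expansion
\begin{equation}\label{eq:pf}
  G_r(s)=\sum_{i=1}^r\frac{c_ib_i^T}{s-\lambda_i}.
\end{equation}

As in the proof in \cite{GPBS12}, the algorithm has \emph{converged} when
Step~3 returns the data that were used in Step~1, that is, when
\begin{equation}\label{eq:fixed}
  s_i=-\lambda_i,\qquad z_i^*A_r=\lambda_iz_i^*,\qquad z_i^*B_r=b_i^T,
  \qquad i=1,\dots,r .
\end{equation}
Nonzero scalar factors in the directions can be absorbed into the $z_i$.

\begin{thm}[{\cite[Section~5]{GPBS12}}]\label{thm:main}
Suppose that IRKA-PH, applied to \eqref{eq:ph}, has converged to the model
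\eqref{eq:pf}. Then this model is port-Hamiltonian, passive and asymptotically
stable, and
\[
  G_r(-\lambda_i)\,b_i=G(-\lambda_i)\,b_i,\qquad i=1,\dots,r .
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:interp} the model is port-Hamiltonian and passive, and so
$\re\lambda_i\le0$ by \eqref{eq:lhp}. Since $v_i\ne0$, we have $b_i\neq0$. The
matrices $A_r$ and $B_r$ are real, so conjugating \eqref{eq:fixed} gives
$z_i^TA_r=\bar\lambda_iz_i^T$ and $z_i^TB_r=b_i^*$. Multiply \eqref{eq:key} by
$z_i^T$:
\begin{equation}\label{eq:scalar}
  -(\lambda_i+\bar\lambda_i)\,z_i^T\xi_i=b_i^*b_i>0 .
\end{equation}
Hence $\re\lambda_i\ne0$, and therefore $\re\lambda_i<0$ for every $i$. In
particular, no point $s_i=-\lambda_i$ is an eigenvalue of $A_r$, so
Theorem~\ref{thm:interp} gives the interpolation conditions.
\end{proof}

\begin{rem}
The identity has a physical reading. If $\lambda_i$ were imaginary, the input
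$e^{s_it}b_i$ would drive the reduced mode $\bar\lambda_i=s_i$ at resonance.
But by \eqref{eq:key} the reduced system has the bounded response
$e^{s_it}\xi_i$, inherited from the full system.
\end{rem}

\begin{rem}
Testing with a left eigenvector is a classical device for Lyapunov equations,
and \cite{GPBS12} uses it too. Identity \eqref{eq:scalar} is in fact a scalar
instance of the Lyapunov equation derived there. The simplification comes from
two observations. First, this instance follows from the single column
\eqref{eq:key}, in any coordinates, so no matrix equation is needed. Second, its
right-hand side is the squared length of a tangent direction, which cannot
vanish, so there is no need to return to the full system and construct an
eigenvector of $A$. The asymptotic stability of $A$, which is assumed in
\cite{GPBS12}, is not used above.
\end{rem}

This completes the proof of the theorem of \cite{GPBS12}. One may also read
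convergence as the existence of a limit, in which the $v_i$ might become
dependent. The argument above needed only $v_i\in\Range(V)$, $b_i\ne0$ and
\eqref{eq:fixed}, so it covers this reading too when the limit has order $r$.
We use a standard fact of realization theory \cite{Ant05}: realizations whose
order equals the McMillan degree of their common transfer function are
controllable and similar to one another.

\begin{cor}\label{cor:limit}
Let \eqref{eq:ph} be asymptotically stable, and suppose that every iteration of
IRKA-PH is defined. Suppose that the data
$\lambda_i^{(k)},b_i^{(k)},c_i^{(k)}$ in the expansion of the $k$th model
converge to $\lambda_i,b_i,c_i$, and that the resulting function \eqref{eq:pf}
has McMillan degree $r$. Then this function has a port-Hamiltonian realization
of order $r$ for which all conclusions of Theorem~\ref{thm:main} hold.
\end{cor}

\begin{proof}
A real change of basis in $V$ changes the reduced model by a similarity. We may
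therefore assume that the $k$th basis matrix satisfies $V_k^TQV_k=I$. Along a
subsequence, $V_{k+1}\to V$ with $V^TQV=I$. By continuity, the model
\eqref{eq:rom} built from $V$ has the transfer function \eqref{eq:pf}.

Since $\re\lambda_i\le0$, the point $s_i=-\lambda_i$ is not an eigenvalue of
$A$. The vectors $(-\lambda_i^{(k)}I-A)^{-1}Bb_i^{(k)}$ are fixed by the
projector $V_{k+1}V_{k+1}^TQ$, and they converge to $v_i$. Thus
$v_i=VV^TQv_i\in\Range(V)$.

Finally, \eqref{eq:pf} has the diagonal realization with state matrix
$\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ and input matrix with rows $b_i^T$.
It is controllable, so $b_i\neq0$. It is similar to $(A_r,B_r,C_r)$, and the
rows $z_i^*$ of the similarity satisfy \eqref{eq:fixed}. The proof of
Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $n=2$, $r=1$, $Q=I$ and
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The unit vectors
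are denoted by $e_1$ and $e_2$.

\begin{example}\label{ex:proviso}
The eigenvalue condition in Theorem~\ref{thm:interp} is needed. Take $R=B=I$,
$s_1=-1$ and $b_1=e_1$. Then $s_1I-A=-J$ and $v_1=-e_2$. With $V=e_2$ we obtain
$A_r=-1=s_1$ and $G_r(s)=e_2e_2^T/(s+1)$. Thus $G_r(s)b_1$ vanishes
identically, while $G(s_1)b_1=-e_2$.
\end{example}

\begin{example}\label{ex:marginal}
The fixed-point condition in Theorem~\ref{thm:main} is needed. Take
$R=\mathrm{diag}(0,1)$ and $B=e_1+e_2$. The characteristic polynomial of $A$ is
$s^2+s+1$, so the full system is asymptotically stable. For $s_1=1$ and $b_1=1$
we find $v_1=e_1$, and $V=e_1$ gives $G_r(s)=1/s$. This model is
port-Hamiltonian and satisfies $G_r(1)=G(1)=1$, but it has a pole at the origin.
\end{example}

\section{Conclusions}

For linear port-Hamiltonian systems with positive definite energy matrix, the
projected equation \eqref{eq:key} yields both the interpolation property and the
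asymptotic stability of a fixed point of IRKA-PH. Multiplying it by a left
eigenvector excludes imaginary poles, and solving it gives the interpolation
conditions. As in \cite{GPBS12}, convergence of the iteration is a hypothesis
and is not proved.

\end{document}
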